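# Network Autoregression with Superstars and Missing Entries: Minimax Rates up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the node-specific effects of a stationary matrix network autoregression whose entries are observed with probability $p$. For an $N_1\times N_2$ series of length $T$, Zhu, Wang, Li and Ma (2023) obtain a squared error of order $1/(np^2)$, where $n=N_2T$. Their theory excludes superstars, that is, nodes with very many followers. We allow any number of followers, and require that each node follow at most logarithmically many others and that $N_2=O(N_1)$. For every such row network, we bound the average squared error of the row effects from below in terms of packing numbers of the network. A polynomial-time estimator attains this bound up to logarithmic factors, provided that $Tp$ and $np^2$ exceed a logarithmic power, $np^3\ge1$, and the column network satisfies a uniformity condition. The rate ranges from $1/(np^2)$ down to $1/(np)$, so superstars can make estimation polynomially easier. For the largest coordinate error, the rate $1/(np^2)$ cannot be improved on any network. Under the first two sample size conditions, it is attained up to logarithmic factors even when both networks have superstars.

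**KEY WORDS:** Dominant units; Instrumental variables; Minimax lower bound; Missing entries; Network autoregression.

## 1 Introduction

Network autoregression (Zhu et al., 2017) explains the response of a node by the past responses of the nodes that it follows. Zhu, Wang, Li and Ma (2023), hereafter ZWLM, extend it to incompletely observed $N_1\times N_2$ matrices, with one network on the rows and another on the columns. Write $p$ for the smallest observation probability and $n=N_2T$ for the number of entries of one row over $T$ periods. When $N_1\asymp N_2$, their debiased estimator of a network effect has squared error of order $1/(np^2)$.

Their theory requires $Tp^4\to\infty$. It also requires the weighted number of followers of each node to be at most logarithmic, and they name the star as a network that is thereby excluded. Social networks, however, often contain superstars. This leaves three questions. First, is the rate $1/(np^2)$ optimal? Second, does it survive in the presence of superstars? Third, can the shape of the network reduce the cost of missing data below $p^{-2}$?

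The literature on partially observed vector autoregression addresses the first question in other models. Loh and Wainwright (2012) and Jalali and Willett (2018) correct least squares for missing entries. Dalle and De Castro (2021), following Rao et al. (2017), show that the factor $p^{-2}$ is unavoidable for sparse transition matrices of spectral norm below one. Ruwanpathirana, Tyagi and Wang (2026) allow general convex constraints. Their squared error bound is proportional to $J^6/p^4$, where $J$ is the sum of the spectral norms of the powers of the transition matrix. One superstar can make $J$ of order $\sqrt{N_1}$. Chen, Härdle and Klochkov (2022) estimate an unknown structure of influencers and communities from incomplete data. Dominant units with complete data are studied by Chudik and Pesaran (2013) and Pesaran and Yang (2021). To our knowledge, the minimax cost of missing data has not been determined as a function of the network.

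We answer the three questions up to logarithmic factors, for networks in which each node follows at most logarithmically many others and $N_2=O(N_1)$.

First, no network admits a uniformly better rate than $1/(np^2)$ for an individual effect.

Second, this rate is attainable for all effects simultaneously, with arbitrary superstars in both networks, once $Tp$ and $np^2$ exceed a logarithmic power.

Third, and mainly, the average error does depend on the network. Let $\nu(D)$ be the largest number of users that can be selected so that no node is followed by more than $D$ of them. The minimax average squared error of the row effects is
$$
\max_{D\ge1}\ \frac{\nu(D)}{N_1}\,\min\Big\{1,\ \frac1{np}+\frac1{np^2+p\sqrt{nD}}\Big\}.
$$
The lower bound holds at every sample size. The upper bound needs the preceding sample size conditions, $np^3\ge1$, and a uniformity condition on the column network only. If the column effects are known, it holds for every $p$ once $T$ exceeds a logarithmic power.

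The gain arises because the observed followers of a superstar reveal its unobserved values. The quantity $p\sqrt{nD}$ is familiar from subspace estimation for an incomplete $D\times n$ matrix (Montanari and Sun, 2018; Cai et al., 2021). For a single star without further dynamics, our problem is close to theirs. In a general network, the followers also follow other nodes, so no low rank, eigenvalue gap or incoherence is available. The signs and scales of the effects must also be recovered. We handle this by repeatedly using an estimated principal component as an instrument, an idea due to Bai and Ng (2010) and Kapetanios and Marcellino (2010), and removing the users for whom the instrument is strong.

Section 2 sets out the model. Section 3 constructs the estimators, and Section 4 states the lower and upper bounds with examples. Section 5 lists what remains open. The Appendix contains the proofs.

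## 2 Model and Notations

We call the rows users. Let $A_1=(a_{1ik})$ and $A_2=(a_{2lj})$ be known adjacency matrices with zero diagonals. Here $a_{1ik}=1$ means that user $i$ follows user $k$, and $a_{2lj}=1$ means that column $j$ follows column $l$. Every node follows at least one and at most $d$ others. Normalize the rows of $A_1$ and the columns of $A_2$ to sum to one, and call the results $W_1$ and $W_2$. The model of ZWLM is
$$
Y_t=\Lambda W_1Y_{t-1}+Y_{t-1}W_2\Gamma+B+\mathcal E_t, \tag{2.1}
$$
where $\Lambda=\mathrm{diag}(\lambda)$ and $\Gamma=\mathrm{diag}(\gamma)$. Put $\theta=(\lambda,\gamma)$. We leave the intercept $B$ unstructured, so it covers both their covariate term and their low-rank term. The data are $(R_{ijt},R_{ijt}Y_{ijt})$ for $1\le t\le T$, where $R_{ijt}$ is a Bernoulli variable with mean $p_i\ge p$.

For an integer $D\ge1$, define
$$
\nu(D)=\max\Big\{|I|:\ \sum_{i\in I}a_{1ik}\le D\ \text{ for all }k\Big\},\qquad
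\phi(D)=\min\Big\{1,\ \frac1{np}+\frac1{np^2+p\sqrt{nD}}\Big\},
$$
where $I$ ranges over sets of users and $n=N_2T$. The rate associated with the row network is
$$
\mathcal R=\max_{D\ge1}\ N_1^{-1}\nu(D)\phi(D). \tag{2.2}
$$
Since $\nu(N_1)=N_1$, we always have $\mathcal R\ge\min\{1,1/(np)\}$.

**Remark 1.** Superstars do damage inverse probability weighted least squares. Let every user $i\ge2$ follow only user 1, with $\lambda_i=\lambda_*\neq0$ and $\lambda_1=0$. Take $\gamma=0$, $B=0$, $p_i=p<1$ and standard normal noise, and let column $j$ follow only column $l$. Put $Z_{ijt}=R_{ijt}Y_{ijt}/p$. With $\lambda$ and $B$ known, the corrected least squares estimator of $\gamma_j$ is
$$
\frac{\sum_{i}\sum_{t=2}^T(Z_{ijt}-\lambda_iZ_{1j,t-1})Z_{il,t-1}}{\sum_{i}\sum_{t=2}^TZ_{il,t-1}Y_{il,t-1}}.
$$
Given the first row, the other rows are independent and identically distributed. Hence, as $N_1\to\infty$, the estimator converges to
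$$
\frac{\lambda_*^2\sum_t(Y_{1j,t-1}-Z_{1j,t-1})Y_{1l,t-2}}{\sum_t(1+\lambda_*^2Y_{1l,t-2}^2)}.
$$
The numerator has variance $\lambda_*^4(T-1)(1-p)/p$. The weighting error of the superstar is copied into every row, and additional users do not average it out.

**General Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and its largest row norm is $\|\cdot\|_{2,\infty}$. The relation $\asymp$ means equality up to constant factors. Put $\ell=\log(8N_1N_2T)$. The parameter space is
$$
\Theta=[-\kappa_1,\kappa_1]^{N_1}\times[-\kappa_2,\kappa_2]^{N_2},\qquad \kappa_1,\kappa_2>0,\quad \kappa=\kappa_1+\kappa_2<1.
$$
To *clip* an estimate is to project each coordinate onto its interval.

## 3 Model Estimation

### 3.1 Data Preparation

We first thin the observed entries into four independent masks $R^{(1)},\dots,R^{(4)}$, each with independent Bernoulli$(p/8)$ entries. Lemma 1 does this without knowledge of the $p_i$. Put $Z^{(r)}_{ijt}=8R^{(r)}_{ijt}Y_{ijt}/p$.

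Next, we cut the series into $L$ consecutive blocks of length $4\tau$, where $\tau=\lfloor T/(4L)\rfloor$. Each iteration below uses the next unused block. We remove the intercept by long differences, a standard device for dynamic panels (Hahn, Hausman and Kuersteiner, 2007). Counting time from the start of a block, put
$$
U_t=Y_{t+2\tau}-Y_t,\quad \varepsilon_t=\mathcal E_{t+2\tau}-\mathcal E_t,\quad X_t=W_1U_{t-1},\quad V_t=U_{t-1}W_2.
$$
Then
$$
U_t=\Lambda X_t+V_t\Gamma+\varepsilon_t,\qquad 1\le t\le2\tau. \tag{3.1}
$$
The observable versions of $U$ are $U_t^{(r)}=Z^{(r)}_{t+2\tau}-Z_t^{(r)}$. If $F$ is a linear function of $U$, then $F^{(r)}$ denotes the same function of $U^{(r)}$. Set
$$
n_0=N_2\tau,\qquad \eta=(n_0p^2)^{-1/2}.
$$

For an array $F=(F_{ijt})$, the *slice* $F_i$ is the $\tau\times N_2$ matrix of the entries of user $i$ at times $\tau<t\le2\tau$. For a set $S$ of users, $F_S$ is the $|S|\times n_0$ matrix whose rows are the flattened slices. The lagged array is $F^-_t=F_{t-1}$. Finally, $\langle\cdot,\cdot\rangle$ denotes the *average* of the entrywise products of two slices.

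### 3.2 Three-Step Estimation Procedure

For a current value $\theta'\in\Theta$, let $e_t=U_t-\Lambda'X_t-V_t\Gamma'$ be the residual. In Steps 1 and 2 we display the row updates. The column updates are made simultaneously, by applying the same rule to the transposed model. A ratio with zero denominator is read as zero. The tuning values $M_1,M_2,L_1,L_2,L_3$ are bounded by powers of $\ell$ and are specified in the Appendix. We take $L=L_1+L_2+L_3+1$.

**Step 1 (Initial estimate).** Start from $\theta'=0$. Repeat $L_1$ times, clipping after each update:
$$
\lambda_i^+=\lambda_i'+M_1^{-1}\langle e_i^{(1)},X_i^{(2)}\rangle .
$$

**Step 2 (Projected refinement).** For each user $i$, fix a user $k=k(i)$ whom $i$ follows. Let $\Pi$ project onto the span of the eigenvectors of $(W_2\Gamma')^\top W_2\Gamma'$ with eigenvalues at most 4. Repeat $L_2$ times, recomputing $\Pi$ and clipping after each update:
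$$
\lambda_i^+=\lambda_i'+\frac{\langle e_i^{(1)}\Pi,\ (e_k^-)^{(2)}\rangle}{\langle X_i^{(1)}\Pi,\ (e_k^-)^{(2)}\rangle}. \tag{3.2}
$$
The projection discards the directions in which weighting errors are amplified as in Remark 1. Call the result $\hat\theta=(\hat\lambda,\hat\gamma)$. Make one extra update from $\hat\theta$, without clipping, and call its column part $\tilde\gamma$.

**Step 3 (Followers as instruments).** Partition the users by the greedy set cover rule: choose a node with the most unassigned followers, make those followers a group, and repeat. A group $G$ of size $D$ is *large* if $D\ge\max(\eta^2,\eta^{-2})$. For users in the other groups, put $\check\lambda_i=\hat\lambda_i$.

For each large group, put
$$
\xi=\frac{D}{n_0p}+\eta\sqrt D,\qquad y_t=U_t-V_t\hat\Gamma .
$$
Start from $S=G$ and run $L_3$ rounds of the following, stopping if $S$ becomes empty.

* **Step 3.1.** Let $\hat\Sigma$ be the symmetric part of $y_S^{(1)}y_S^{(2)\top}/n_0$. Compute its largest eigenvalue $\hat s$ and a corresponding unit eigenvector $u$. Put $\bar s=\max(\hat s,\xi)$.
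* **Step 3.2.** Form the instrument $f^{(3)}=u^\top y_S^{(3)}$, and put $\hat b_i=\langle X_i^{(4)},f^{(3)}\rangle$.
* **Step 3.3.** Remove from $S$ each user with $\hat b_i^2\ge\bar s/M_2$. For such a user, let $\check\lambda_i$ be the clipped value of $\langle U_i^{(4)}-V_i^{(4)}\tilde\Gamma,f^{(3)}\rangle/\hat b_i$.

Users who are never removed receive $\check\lambda_i=0$. All groups share the same $L_3$ blocks.

If $\gamma$ is known, we skip Steps 1 and 2 and put $\hat\gamma=\tilde\gamma=\gamma$. We then take $\hat\lambda_i$ to be the clipped value of $\langle y_i^{(1)},X_i^{(2)}\rangle/\langle X_i^{(1)},X_i^{(2)}\rangle$ on the first block.

## 4 Theoretical Properties

### 4.1 Technical Conditions

Let $K\ge1$ be a constant. The values $K,\kappa_1,\kappa_2$ and $p$ are treated as known.

**Assumption 1 (Distribution).** The entries of the $\mathcal E_t$ are independent copies of a centered variable $\epsilon$ with variance $\sigma^2\ge1/K$ and $Ee^{x\epsilon}\le e^{Kx^2/2}$ for all $x$.

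**Assumption 2 (Stationarity).** We have $\theta\in\Theta$ and $\|B\|_{\max}\le K$, and $(Y_t)$ is the stationary solution of (2.1).

**Assumption 3 (Missing Rate).** The $R_{ijt}$ are independent of each other and of the responses, and $\min_ip_i\ge p>0$.

**Assumption 4 (Sparsity and Size).** We have $d\le\ell$ and $N_2\le KN_1$.

**Assumption 5 (Column Uniformity).** Every row sum of every power $W_2^b$, $b\ge1$, is at most $\ell^K$.

Assumptions 1–4 do not restrict the number of followers. They also involve no connectivity condition, no convexity condition and no model for the $p_i$. Assumption 5 is needed only for the upper bound on the average error, and it does not concern the row network. Under Assumption 4, it holds for every undirected column network, such as a spatial adjacency graph. Indeed, $W_2$ then fixes the vector of degrees, so the row sums of $W_2^b$ are at most $d$.

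### 4.2 Lower Bounds

**Theorem 1.** *Fix any two networks as in Section 2, any $T\ge1$ and any $p\in(0,1]$. Let $p_i=p$, $\gamma=0$ and $B=0$, and let the noise be standard normal. Every estimator $\lambda^*$, even one that uses this information, satisfies*
$$
\sup_{\|\lambda\|_\infty\le\kappa_1}\frac1{N_1}E\|\lambda^*-\lambda\|^2\ \ge\ \frac{\kappa_1^2}{120\,d}\,\mathcal R . \tag{4.1}
$$
*Moreover, for every user $i$,*
$$
\sup_{\|\lambda\|_\infty\le\kappa_1}E(\lambda_i^*-\lambda_i)^2\ \ge\ \frac{\kappa_1^2}{80}\min\Big\{1,\frac1{np^2}\Big\}. \tag{4.2}
$$

Inequality (4.2) is the analogue for this model of the bound of Dalle and De Castro (2021). It holds on every network because the fellow followers of user $i$ may all have zero effects, in which case they carry no information. This cannot happen to all users at once. If many followers of one node have nonzero effects, then together they reveal that node. The packing numbers in (4.1) measure how many users can be made difficult simultaneously.

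### 4.3 Upper Bounds

Below, $C_0$ and $C$ are sufficiently large constants depending only on $K,\kappa_1,\kappa_2$.

**Theorem 2 (Superstars in Both Networks).** *Suppose that Assumptions 1–4 hold and*
$$
Tp\ge\ell^{C_0},\qquad np^2\ge\ell^{C_0}. \tag{4.3}
$$
*Then $E\|\hat\theta-\theta\|_\infty^2\le\ell^C/(np^2)$.*

By (4.2), this is optimal up to logarithmic factors for every pair of networks covered. For the purpose of attaining the rate of ZWLM up to such factors, superstars therefore need not be excluded. Their requirement on $Tp^4$ can also be replaced by (4.3).

**Theorem 3 (Gain from Superstars).** *Suppose that Assumptions 1–5 hold.*

*(a) Under (4.3),*
$$
\frac1{N_1}E\|\check\lambda-\lambda\|^2\le\ell^C\Big\{\mathcal R+\frac1{(np^2)^2}\Big\}.
$$

*(b) If $\gamma$ is known and $T\ge\ell^{C_0}$, then $N_1^{-1}E\|\check\lambda-\lambda\|^2\le\ell^C\mathcal R$ for every $p\in(0,1]$.*

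The second term in (a) comes from estimating $\gamma$. If $np^3\ge1$, it is at most $1/(np)\le\mathcal R$. Combining Theorems 1 and 3 gives the main conclusion.

**Corollary 1.** *Fix networks satisfying Assumptions 4 and 5. If (4.3) holds and $np^3\ge1$, then*
$$
\frac{\kappa_1^2}{120\,d}\,\mathcal R\ \le\ \inf_{\lambda^*}\sup\frac1{N_1}E\|\lambda^*-\lambda\|^2\ \le\ 2\ell^C\mathcal R ,
$$
*where the supremum is over all models satisfying Assumptions 1–3.*

### 4.4 Examples

**Proposition 1.**

*(a) If no user has more than $np^2$ followers, then $\mathcal R\asymp1/(np^2)$.*

*(b) If one user is followed by all the others, then $\mathcal R\asymp\phi(N_1)$, whatever further links are present.*

*(c) Fix $a>1$, and let each user follow exactly one other. Suppose that of order $N_1^{1/a}$ users have followers, and that the $k$th most popular of them has of order $N_1k^{-a}$ followers. If $1\le np^2\le N_1$, then*
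$$
\mathcal R\asymp\frac1{np}+\frac1{np^2}\Big(\frac{np^2}{N_1}\Big)^{\min(1-1/a,\ 1/2)} .
$$

We make three comments, ignoring logarithmic factors.

First, the regime of ZWLM has $N_1\ll np^2$. By (a), no network improves their rate in that regime, even for the average error.

Second, the gain outside that regime is polynomial. For $N_1=N_2=N$, $p=N^{-1/2}$ and $T\approx N^{1/2}$, the minimax error is $N^{-1/2}$ on a cycle and $N^{-3/4}$ on a star. If $N_1\ge n$ and $np\ge1$, the star has $\mathcal R\asymp1/(np)$. With $\gamma$ known, $N_1=N_2=N$ and $T$ a large power of $\log N$, the threshold for uniformly consistent estimation is $p\approx N^{-1/2}$ on a cycle and $p\approx N^{-1}$ on a star.

Third, popularity following a Zipf law interpolates between these cases, with a change of behavior at $a=2$. For $a\ge2$, the network in (c) is as informative as a star.

## 5 Concluding Remarks

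Under the conditions of Corollary 1, the packing numbers of the row network determine the cost of missing data up to logarithmic factors. Several questions remain. First, we do not know whether the term $(np^2)^{-2}$ in Theorem 3(a) can be removed when $np^3<1$. Second, when both networks have superstars, we determine the largest coordinate error but not, in general, the average error. Third, the case of nodes that follow polynomially many others is open. Lastly, our procedure is designed to establish rates. We have not optimized its logarithmic factors or derived a limiting distribution.

## Appendix: Technical Proofs

### A.1 Proof of Theorem 1

Fix $D$ and a set of users attaining $\nu(D)$. The undirected graph induced on this set has average degree at most $2d$. By Turán's theorem, it contains a set $I$ with no internal links and $|I|\ge\nu(D)/(2d+1)$. Put
$$
c_0=\kappa_1^2/10,\qquad \alpha^2=c_0\phi(D).
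$$
Let $\lambda_i=\pm\alpha$ for $i\in I$, and $\lambda_i=0$ otherwise.

The rows outside $I$ are pure noise. Hence the $n$ vectors
$$
\big((Y_{ijt})_{i\in I},\ (Y_{kj,t-1})_{k\notin I}\big),\qquad j\le N_2,\quad 1\le t\le T,
$$
are independent copies of a vector $(y,g)$. Here $g$ is standard normal, and $y_i$ equals $\lambda_i\sum_kW_{1ik}g_k$ plus independent standard normal noise. We also reveal each $Y_{kj0}$, $k\notin I$, with probability $p$, which can only help the estimator. The entries $Y_{kjT}$, $k\notin I$, are independent of these vectors and carry no information.

Consider two sign vectors that differ only at $i$. In one copy, let $\mathcal O$ consist of the mask and all observed coordinates other than $y_i$. The joint law of $(\mathcal O,g)$ is the same under both sign vectors. Given $\mathcal O$, the variable $\sum_kW_{1ik}g_k$ is normal, say $N(\mu,\varsigma^2)$. The two conditional laws of $y_i$ are then $N(\pm\alpha\mu,1+\alpha^2\varsigma^2)$, and their Kullback–Leibler divergence is at most $2\alpha^2\mu^2$. The coordinate $y_i$ is observed with probability $p$, independently of $\mu$. For the whole sample, therefore,
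$$
\mathrm{KL}\le2np\,\alpha^2E\mu^2 .
$$

By convexity, $E\mu^2\le\max_kE\{E(g_k\mid\mathcal O)^2\}\le1$. Conditioning further on all $g_{k'}$, $k'\ne k$, can only increase this second moment. With probability $p$, the value $g_k$ is observed. Otherwise, it is seen only through the observed followers $i'\in I\setminus\{i\}$, each of which supplies $\pm\alpha W_{1i'k}g_k$ plus standard normal noise. Given the mask, the second moment is then $z/(1+z)\le z$, where $z$ is the sum of $\alpha^2W_{1i'k}^2$ over those followers. Since $Ez\le p\alpha^2D$,
$$
\mathrm{KL}\le2np\,\alpha^2\min\{1,\ p+p\alpha^2D\}.
$$

By the definition of $\phi$, either $\alpha^2\le2c_0/(np)$ or $\alpha^2\le2c_0/(np^2+p\sqrt{nD})$. In both cases $\mathrm{KL}\le4c_0+8c_0^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

We finish with Assouad's argument (Tsybakov, 2009, Chapter 2). Under independent uniform signs, any rule misjudges the sign of $\lambda_i$ with probability at least $1/4$. Each $i\in I$ thus contributes at least $\alpha^2/4$ to the Bayes risk. Summing over $I$ and maximizing over $D$ proves (4.1). For (4.2), take $I=\{i\}$ and $D=1$, and use $\phi(1)\ge\frac12\min\{1,1/(np^2)\}$. ∎

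### A.2 Preliminary Lemmas

From now on, $a\lesssim b$ means $a\le\ell^cb$ for a constant $c$, and $\tilde O(b)$ denotes a quantity whose absolute value is $\lesssim b$. A bound holds *with high probability* if, for any fixed $c'$, the hidden exponents can be chosen so that it fails with probability at most $e^{-c'\ell}$. We use only $e^{O(\ell)}$ such bounds. Clipped errors are bounded and all claimed risk bounds are at least $e^{-\ell}$, so the exceptional events are negligible. We usually omit the qualifier.

The hidden exponents do not depend on $L$ or $C_0$, except when we finally replace $n_0$ by $n$ using $n_0\ge n/(8L)$. We may therefore choose the tuning values first and $C_0$ last. Theorem 3(b) is trivial if $np<\ell^{C_0}$, because then $\mathcal R\ge\ell^{-C_0}$. Consequently, we may assume that $\tau$ and $n_0p$ exceed any prescribed power of $\ell$. Under (4.3), the same holds for $\tau p$ and $1/\eta$.

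We use three published inequalities.

* **Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $H_k$ be independent centered $m_1\times m_2$ matrices with $\|H_k\|\le b$. Suppose that $\|\sum EH_kH_k^\top\|$ and $\|\sum EH_k^\top H_k\|$ are at most $w$. Then $P(\|\sum H_k\|\ge x)\le(m_1+m_2)\exp\{-x^2/(2w+2bx/3)\}$.
* **Hanson–Wright** (Rudelson and Vershynin, 2013, Theorem 1.1). If $g$ has independent centered sub-Gaussian coordinates, then $P(|g^\top Qg-Eg^\top Qg|>x)\le2\exp\{-c\min(x^2/\|Q\|_F^2,\ x/\|Q\|)\}$.
* **Spectral norm** (Vershynin, 2018, Theorem 4.4.5). An $m_1\times m_2$ matrix with independent centered sub-Gaussian entries has norm at most $c(\sqrt{m_1}+\sqrt{m_2}+x)$ with probability at least $1-2e^{-x^2}$.

In the last two, $c$ depends only on the sub-Gaussian constant.

**Lemma 1.** *One can construct four independent Bernoulli$(p/8)$ masks, independent of the responses, that are contained in the observed set except with probability $2N_1e^{-cnp}$, for a universal $c>0$.*

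*Proof.* Treat each row separately. Suppose that $m$ of its $n$ positions are observed. Choose a permutation $\pi$ uniformly among those that map $\{1,\dots,m\}$ onto the observed set. By exchangeability, $\pi$ is unconditionally uniform.

Independently, draw four Bernoulli$(p/8)$ subsets, whose union has size $m'$. Let $\pi'$ be a permutation, determined by these subsets, that maps their union onto $\{1,\dots,m'\}$. Then $\pi\pi'$ is uniform and independent of the subsets, so their images under $\pi\pi'$ have the required joint law. The images are observed whenever $m'\le m$. Since $Em'\le np/2$ and $Em\ge np$, Chernoff's bound completes the proof. ∎

If the containment fails, all estimates are set to zero. We analyze the procedure that always has access to the four masks.

Fix a block. Let $\mathcal F$ be generated by all the masks and by the noise before the block, and put $v=2\sigma^2$.

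**Lemma 2.** *The following hold with high probability.*

*(i) All entries of $Y,U,X,V$ and $\varepsilon$ in the block, including the initial values, are $\tilde O(1)$.*

*(ii) Let $\mathcal S$ be a fixed set of matrix cells. Let $g_t\in\mathbb R^{\mathcal S}$ be a linear function, with $\mathcal F$-measurable coefficients, of $U_{t-1}$, $U_{t-2}$ and the entries of $U_t$ outside $\mathcal S$. Suppose that $\|g_t\|\le b$ whenever all its arguments lie in $[-1,1]$. Then $|\sum_t\varepsilon_{\mathcal S,t}^\top g_t|\lesssim b\sqrt\tau$, where $t$ runs over $\tau$ consecutive values in $[\tau,2\tau]$.*

*(iii) For any cells $a,a'$,*
$$
\tau^{-1}\sum_{\tau<t\le2\tau}\varepsilon_{a,t-1}U_{a',t-1}=v\,1\{a=a'\}+\tilde O(\tau^{-1/2}).
$$

*(iv) For an $\mathcal F$-measurable orthogonal projection $\Pi$,*
$$
\langle\varepsilon_k^-\Pi,\varepsilon_k^-\rangle=v\,\mathrm{tr}(\Pi)/N_2+\tilde O(n_0^{-1/2}).
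$$
*For an $\mathcal F$-measurable set $S$ of users, the $|S|\times2n_0$ matrix of all $\varepsilon_{ijt}$ with $i\in S$ has norm $\lesssim\sqrt{n_0+|S|}$.*

*Proof.* The map $\mathcal A(H)=\Lambda W_1H+HW_2\Gamma$ contracts $\|\cdot\|_{\max}$ by the factor $\kappa$. Each entry of $Y_t$ is therefore a bounded constant plus a combination of noise variables whose coefficients have absolute sum at most $1/(1-\kappa)$. This gives (i).

For (ii), the matrices $\varepsilon_1,\dots,\varepsilon_{2\tau}$ are independent of each other and of $\mathcal F$. Write $U_t=U_t^\circ+\mathcal A^t(U_0)$, where $U_t^\circ=\sum_{m<t}\mathcal A^m(\varepsilon_{t-m})$. The second part contributes $\tilde O(b\tau\sqrt{N_1N_2}\,\kappa^{\tau-2})$, which is at most $b$.

Let $g_t^\circ$ be computed from $U^\circ$. As in (i), $\|g_t^\circ\|\le b\ell^c$ with high probability. Replace it by zero whenever this bound fails. At each time, reveal the entries of $\varepsilon_t$ outside $\mathcal S$ before those in $\mathcal S$. Then $\varepsilon_{\mathcal S,t}^\top g_t^\circ$ is a conditionally sub-Gaussian martingale difference with scale $\lesssim b$. This proves (ii).

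Part (iii) follows from (ii) if $a\ne a'$. If $a=a'$, write $U_t=\varepsilon_t+\mathcal A(U_{t-1})$ and also apply Hanson–Wright. Part (iv) follows from the last two published inequalities, conditionally on $\mathcal F$. ∎

Put $\Xi^{(r)}=U^{(r)}-U$. Condition on responses satisfying Lemma 2(i) and on the masks of the other blocks. The entries of $\Xi^{(1)},\dots,\Xi^{(4)}$ are then independent and centered, with absolute values and variances $\lesssim1/p$.

**Lemma 3.** *Let $z,z'$ be independent vectors of such entries, and let $\Xi$ be a matrix of such entries with at most $D$ rows. For fixed $a$ and $Q$ with dimensions $e^{O(\ell)}$, with high probability,*
$$
\|\Xi Q\|\lesssim p^{-1/2}\big(\|Q\|_F+\sqrt D\,\|Q\|\big)+p^{-1}\|Q\|_{2,\infty}, \tag{A.1}
$$
$$
|a^\top z|\lesssim p^{-1/2}\|a\|+p^{-1}\|a\|_\infty, \tag{A.2}
$$
$$
|z^\top Qz'|\lesssim p^{-1}\|Q\|_F+p^{-3/2}\|Q\|+p^{-2}\|Q\|_{\max}. \tag{A.3}
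$$

*Proof.* Expand $\Xi Q$ as a sum over the entries of $\Xi$. Each term has norm $\lesssim\|Q\|_{2,\infty}/p$. The two variance parameters are $\lesssim\|Q\|_F^2/p$ and $\lesssim D\|Q\|^2/p$. Matrix Bernstein gives (A.1), of which (A.2) is a special case. These two bounds yield
$$
\|Qz'\|\lesssim p^{-1/2}\|Q\|_F+p^{-1}\|Q\|,\qquad \|Qz'\|_\infty\lesssim p^{-1/2}\|Q\|+p^{-1}\|Q\|_{\max}.
$$
Now apply (A.2) conditionally on $z'$. ∎

Regard $U$ as a vector, and put $z=\Xi^{(1)}$ and $z'=\Xi^{(2)}$. For linear maps $P,P'$,
$$
(PU^{(1)})^\top P'U^{(2)}-(PU)^\top P'U=(P^\top P'U)^\top z+(P'^\top PU)^\top z'+z^\top P^\top P'z'. \tag{A.4}
$$
Suppose that $P,P'$ have $n_0$ rows and norms $\lesssim1$, and that $\|PU\|,\|P'U\|\lesssim\sqrt{n_0}$. Then Lemma 3 gives
$$
\big|\langle PU^{(1)},P'U^{(2)}\rangle-\langle PU,P'U\rangle\big|\lesssim\eta+\eta^2. \tag{A.5}
$$

### A.3 Proof of Theorem 2

Write $\delta=\theta-\theta'=(\delta^\lambda,\delta^\gamma)$, so that
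$$
e_{ijt}=\varepsilon_{ijt}+\delta_i^\lambda X_{ijt}+\delta_j^\gamma V_{ijt}.
$$
The value $\theta'$ depends only on earlier blocks. We give the estimates for rows. By transposition and $N_1\tau\ge n_0/K$, the same bounds hold for columns.

**Analysis of Step 1.** Let $i$ follow $k$, and let $j$ follow $l$. Consider the time averages of the products of $aX_{ijt}+bV_{ijt}$ with $\varepsilon_{kj,t-1}$ and with $\varepsilon_{il,t-1}$. By Lemma 2(iii), they equal $avW_{1ik}$ and $bvW_{2lj}$, up to $\tilde O\{(|a|+|b|)\tau^{-1/2}\}$. Both weights are at least $1/\ell$. By Cauchy–Schwarz and Lemma 2(i), there is a power $M_1$ of $\ell$ such that
$$
M_1^{-1}(a^2+b^2)\le\tau^{-1}\sum_t(aX_{ijt}+bV_{ijt})^2\le M_1(a^2+b^2) \tag{A.6}
$$
for all $i,j,a,b$. This is our choice of $M_1$.

Put $|\delta|^2=\|\delta^\lambda\|^2/N_1+\|\delta^\gamma\|^2/N_2$. Define the linear map $H$ by $(H\delta)_i^\lambda=\langle e_i-\varepsilon_i,X_i\rangle$ and the analogous formula for columns. It is self-adjoint for $|\cdot|$, and its quadratic form is the average of $(\delta_i^\lambda X_{ijt}+\delta_j^\gamma V_{ijt})^2$. By (A.6), its spectrum lies in $[M_1^{-1},M_1]$. Lemma 2(ii) gives $\langle\varepsilon_i,X_i\rangle=\tilde O(n_0^{-1/2})$.

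For the sampling error, use (A.4) with $PU=e_i$ and $P'U=X_i$. The absolute row sums of $P$ are at most 2, and its absolute column sums are at most $1+N_2$. Also, $\|P'\|\le1$, and each column of $P'$ has at most one nonzero entry. Hence both coefficient vectors in (A.4) have Euclidean norm $\lesssim\sqrt{N_2n_0}$ and entries $\tilde O(N_2)$. The matrix $Q=P^\top P'$ satisfies
$$
\|Q\|_F\lesssim\sqrt{n_0},\qquad \|Q\|\lesssim\sqrt{N_2},\qquad \|Q\|_{\max}\le1.
$$
After division by $n_0$, Lemma 3 gives
$$
\big|\langle e_i^{(1)},X_i^{(2)}\rangle-(H\delta)_i^\lambda\big|\le\zeta,\qquad \zeta=\ell^c\{(\tau p)^{-1/2}+\eta\}.
$$

Clipping does not increase any coordinate error. The new error therefore satisfies
$$
|\delta^+|\le(1-M_1^{-2})|\delta|+2\zeta,\qquad
\|\delta^+\|_\infty\le(1-M_1^{-2})\|\delta\|_\infty+|\delta|+\zeta .
$$
For the second bound, note that by (A.6) the coefficient of $\delta_i^\lambda$ in $(H\delta)_i^\lambda$ lies in $[M_1^{-1},M_1]$, and the remaining terms total at most $M_1|\delta|$.

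Take $L_1=2\lceil M_1^2\ell\rceil$. Throughout the second half of the iterations, $|\delta|\lesssim\zeta$. At the end, $\|\delta\|_\infty\lesssim\zeta$.

**Analysis of Step 2.** Put $\Delta=\|\delta\|_\infty$. Since $\|W_2\Gamma'\|_F^2\le N_2$, we have
$$
\mathrm{tr}(\Pi)\ge3N_2/4,\qquad \|W_2\Gamma'\Pi\|\le2 .
$$
Let $\hat a_i,\hat h_i$ be the numerator and denominator in (3.2), and let $a_i,h_i$ be their complete-data versions. The maps sending $U$ to $e_i\Pi$, $e_k^-\Pi$ and $X_i\Pi$ have norms at most 4, whatever the networks. Their values have Euclidean norms $\lesssim\sqrt{n_0}$. Since $\Pi^2=\Pi$, (A.5) gives
$$
|\hat a_i-a_i|+|\hat h_i-h_i|\lesssim\eta .
$$

The entries of $e_k^--\varepsilon_k^-$ are $\tilde O(\Delta)$. Moreover, $X_{i\cdot t}-W_{1ik}\varepsilon_{k\cdot,t-1}$ is a linear function of $U_{t-2}$ and of the rows of $U_{t-1}$ other than $k$. By Lemma 2(ii) and (iv),
$$
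h_i=\beta_i+\tilde O(\Delta+n_0^{-1/2}),\qquad \beta_i=vW_{1ik}\,\mathrm{tr}(\Pi)/N_2\gtrsim1 .
$$
Next,
$$
a_i-\delta_i^\lambda h_i=\langle\varepsilon_i\Pi,e_k^-\rangle+\langle V_i(\Gamma-\Gamma')\Pi,\varepsilon_k^-\rangle+\langle V_i(\Gamma-\Gamma')\Pi,e_k^--\varepsilon_k^-\rangle .
$$
The first two terms are $\tilde O(n_0^{-1/2})$ by Lemma 2(ii), using $k\ne i$ for the second. The third is $\tilde O(\Delta^2)$ by Cauchy–Schwarz. If $\Delta+\eta$ is below a suitable negative power of $\ell$, then before clipping,
$$
\lambda_i^+-\lambda_i=\frac{\hat a_i-\delta_i^\lambda\hat h_i}{\hat h_i}=\frac{\hat a_i-a_i}{\beta_i}+\tilde O\big(\Delta^2+\eta^2+n_0^{-1/2}\big). \tag{A.7}
$$

Thus there is a power $M$ of $\ell$ such that $\Delta^+\le M(\Delta^2+\eta)$ whenever $\Delta+\eta\le1/M$. For large $C_0$, Step 1 gives $\Delta\le1/(2M)$, and also $\eta\le1/(4M^2)$. By induction,
$$
\Delta^+\le\Delta/2+M\eta\le1/(2M).
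$$
After $L_2=\lceil2\ell\rceil$ iterations, $\Delta\lesssim\eta$. This proves the theorem. ∎

### A.4 Proof of Theorem 3

Assumption 5 implies $\|W_2^b\|\lesssim1$ and, by entrywise domination, $\|(W_2\Gamma)^b\|\lesssim\kappa^b$, uniformly in $b$. It also implies that each column has $\tilde O(1)$ followers.

Individual errors in $\tilde\gamma$ can be larger than the accuracy that we seek for $\lambda$. We first show that their weighted averages are smaller.

**Lemma 4.** *Assume (4.3). Let $c\in\mathbb R^{N_2}$ be a function of the responses and of the masks outside the block used for the extra update. With high probability,*
$$
\Big|\frac1{N_2}\sum_jc_j(\tilde\gamma_j-\gamma_j)\Big|\lesssim\frac{\|c\|}{\sqrt{N_2}}\Big(\eta^2+n_0^{-1/2}+\frac{\eta}{\sqrt{N_1}}\Big).
$$

*Proof.* Normalize so that $\|c\|^2=N_2$. Apply the column version of (A.7), with $\Delta\lesssim\eta$, and mark column quantities by a superscript $\gamma$. The remainder satisfies the claimed bound. It remains to control
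$$
N_2^{-1}\sum_j(c_j/\beta_j^\gamma)(\hat a_j^\gamma-a_j^\gamma). \tag{A.8}
$$

Let $\Pi^\gamma$ be the $N_1\times N_1$ projection in the column update, so that $\|\Pi^\gamma\hat\Lambda W_1\|\le2$. Let $l(j)$ be the chosen column followed by $j$. Define three linear maps:

* $P_0$ sends $U$ to $(\Pi^\gamma e_{\cdot jt})_{j,t}$.
* $P'$ sends $U$ to $(\Pi^\gamma e_{\cdot l(j),t-1})_{j,t}$.
* $\mathsf D$ multiplies column $j$ of an array by $c_j/\beta_j^\gamma$.

The consequences of Assumption 5 noted above give $\|P_0\|,\|P'\|\lesssim1$. Also, $\|\mathsf D\|_F\lesssim\sqrt{N_1n_0}$ and $\|\mathsf D\|\lesssim\sqrt{N_2}$.

Expression (A.8) equals (A.4) with $P=\mathsf DP_0$, divided by $N_1n_0$. For each $j$, the parts of $P_0U$ and $P'U$ indexed by $j$ have squared norms $\lesssim N_1\tau$. Hence both coefficient vectors in (A.4) have norms $\lesssim\sqrt{N_1n_0}$. Given the responses and the other masks, all three maps are fixed. Lemma 3 bounds (A.8), up to a power of $\ell$, by
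$$
\frac1{N_1n_0}\Big(\frac{\sqrt{N_1n_0}}p+\frac{\sqrt{N_2}}{p^2}\Big)\lesssim\frac\eta{\sqrt{N_1}}+\eta^2 .\qquad∎
$$

Put $\eta_*=\eta$ in case (a) and $\eta_*=0$ in case (b), so that $\|\hat\gamma-\gamma\|_\infty$ and $\|\tilde\gamma-\gamma\|_\infty$ are $\lesssim\eta_*$. Let $\phi_0$ be $\phi$ with $n_0$ in place of $n$. We shall prove that every group $G$ of size $D$ satisfies
$$
E\|\check\lambda_G-\lambda_G\|^2\lesssim D\{\phi_0(D)+\eta_*^4\}. \tag{A.9}
$$

**Part 1. Groups that are not large.** If $D<\eta^{-2}$, then $\phi_0(D)\ge\frac12\min(1,\eta^2)$. If $D<\eta^2$, then $\phi_0(D)\ge1/2$. It therefore suffices to show $|\hat\lambda_i-\lambda_i|\lesssim\min(1,\eta)$.

In case (a), this was proved in Section A.3. In case (b), it is trivial unless $\eta$ is below a suitable negative power of $\ell$. It then follows from (A.5), the identity $y_i=\lambda_iX_i+\varepsilon_i$, the bound $\langle X_i,X_i\rangle\gtrsim1$ from (A.6), and $\langle\varepsilon_i,X_i\rangle=\tilde O(n_0^{-1/2})$.

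From now on $G$ is large. Then
$$
\max(1,\eta^2)\le\xi\le2D\phi_0(D). \tag{A.10}
$$
Fix a round of Step 3. Its set $S$ is $\mathcal F$-measurable. Put
$$
w=\|\lambda_S\|^2,\quad \Sigma=y_Sy_S^\top/n_0,\quad s=\|\Sigma\|,\quad f=u^\top y_S,\quad b_i=\langle X_i,f\rangle .
$$

**Part 2. The complete-data signal.** Write $y_S=\Lambda_SX_S+\Omega$, where $\Lambda_S=\mathrm{diag}(\lambda_S)$ and $\Omega=\varepsilon_S+\{V(\Gamma-\hat\Gamma)\}_S$. We claim that
$$
w\lesssim\|\Lambda_SX_S\|^2/n_0\lesssim w,\qquad \|\varepsilon_S\|^2/n_0\lesssim\xi,\qquad \|\Omega\|^2/n_0\lesssim\xi+\eta_*^2w . \tag{A.11}
$$

The upper bound for $\Lambda_SX_S$ follows from its Frobenius norm. For the lower bound, let $k$ be the node followed by all of $G$. By Lemma 2(iii),
$$
\langle X_i,\varepsilon_k^-\rangle=vW_{1ik}+\tilde O(\tau^{-1/2})\gtrsim1\qquad\text{for all }i\in S.
$$
Applying $\Lambda_SX_S$ to the flattened slice $\varepsilon_k^-$, whose norm is $\lesssim\sqrt{n_0}$, gives the lower bound.

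The bound for $\varepsilon_S$ follows from Lemma 2(iv), since $1+D/n_0\le2\xi$. For $\Omega$, iterate (3.1) on the rows in $S$:
$$
U_{S,t-1}=\sum_{m=0}^{\tau-1}\big(\Lambda_SX_{S,t-1-m}+\varepsilon_{S,t-1-m}\big)(W_2\Gamma)^m+U_{S,t-1-\tau}(W_2\Gamma)^\tau .
$$
Place these matrices side by side for $\tau<t\le2\tau$. The $m$th term has norm $\lesssim\kappa^m\sqrt{n_0(w+\xi)}$, and the last term has norm at most one. Hence $\|V_S\|^2\lesssim n_0(w+\xi)$, which completes (A.11).

**Part 3. The estimated principal component.** We have $y_S^{(r)}-y_S=\Xi^{(r)}P$, where $\Xi^{(r)}$ now denotes the $|S|\times2n_0$ matrix of sampling errors. The matrix $P$ has absolute row and column sums $\lesssim1$.

Apply (A.1) with $Q=Py_S^\top$. This matrix has at most $D$ columns, $\|Q\|\lesssim\sqrt{n_0s}$ and $\|Q\|_{2,\infty}\lesssim\sqrt D$. Thus
$$
n_0^{-1}\|\Xi^{(r)}Py_S^\top\|\lesssim\sqrt{\frac{Ds}{n_0p}}+\frac{\sqrt D}{n_0p}\le\sqrt{s\xi}+\xi .
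$$
Applying (A.1) with an identity matrix shows that $\|\Xi^{(2)}\|\lesssim\sqrt{(n_0+D)/p}$. In the same way, each column of $\Xi^{(2)}$ has norm $\lesssim\sqrt{D/p}+1/p$. Condition on $\Xi^{(2)}$ and take $Q=PP^\top\Xi^{(2)\top}$ in (A.1). By (A.10) and $n_0p\ge1$,
$$
n_0^{-1}\|\Xi^{(1)}PP^\top\Xi^{(2)\top}\|\lesssim\frac{\sqrt{D(n_0+D)}}{n_0p}+\frac{\sqrt D}{n_0p^{3/2}}+\frac1{n_0p^2}\lesssim\xi .
$$
Consequently,
$$
\|\hat\Sigma-\Sigma\|\lesssim\sqrt{s\xi}+\xi,\qquad\text{and hence}\qquad s\lesssim\bar s . \tag{A.12}
$$

**Part 4. Errors of the removed users.** Let $\mathcal G$ be generated by the responses and by all masks except the third and fourth masks of the present block. The quantities $S,u,\bar s,\hat\gamma,\tilde\gamma$ are $\mathcal G$-measurable, as are the high probability events used in this round. We work on those events. Put
$$
\rho_i=U_i-\lambda_iX_i-V_i\tilde\Gamma=\varepsilon_i+V_i(\Gamma-\tilde\Gamma).
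$$
Let $F_i$ be either $X_i$ or $\rho_i$. Given $\mathcal G$, the vectors $F_i^{(4)}-F_i$ and $f^{(3)}-f$ are independent and centered. Their covariance matrices have norms $\lesssim1/p$. The squared Euclidean norms of $F_i$ and $f$ are $\lesssim n_0$ and $\le n_0s$, respectively. Therefore
$$
\sum_{i\in S}\mathrm{var}\big(\langle F_i^{(4)},f^{(3)}\rangle\mid\mathcal G\big)\lesssim D\Big(\frac s{n_0p}+\frac1{n_0p^2}\Big)\le s\xi+\xi^2\lesssim\bar s\,\xi . \tag{A.13}
$$

The conditional mean of $\langle\rho_i^{(4)},f^{(3)}\rangle$ is
$$
\langle\rho_i,f\rangle=\langle\varepsilon_i,f\rangle+\frac1{N_2}\sum_jc_{ij}(\gamma_j-\tilde\gamma_j),\qquad c_{ij}=\tau^{-1}\sum_tV_{ijt}f_{jt}.
$$
By (A.11), $\sum_{i\in S}\langle\varepsilon_i,f\rangle^2\lesssim s\xi$. By Cauchy–Schwarz, $N_2^{-1}\sum_jc_{ij}^2\lesssim s$.

In case (b), the second term of the mean vanishes. In case (a), neither the removal rule nor $u$ uses the masks of the extra update, so Lemma 4 applies to $(c_{ij})_j$. Moreover, $D/n_0\le\xi$ and $D\eta^2/N_1\le\xi$. In both cases,
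$$
\sum_{i\in S}\langle\rho_i,f\rangle^2\lesssim s(\xi+D\eta_*^4).
$$
A removed user satisfies $(\check\lambda_i-\lambda_i)^2\le M_2\langle\rho_i^{(4)},f^{(3)}\rangle^2/\bar s$. By (A.12) and (A.13),
$$
E\sum_{i\text{ removed in this round}}(\check\lambda_i-\lambda_i)^2\lesssim M_2(\xi+D\eta_*^4). \tag{A.14}
$$

**Part 5. Progress in one round.** Using (A.11), choose $M_2$ to be a power of $\ell$ such that $288\,w\le M_2\|\Lambda_SX_S\|^2/n_0$.

Suppose that $w\ge M_3\xi$, where $M_3$ is a sufficiently large power of $\ell$. Since $\eta_*$ is below any prescribed negative power of $\ell$, (A.11) gives $\|\Omega\|\le\|\Lambda_SX_S\|/10$. Together with (A.12), this yields
$$
w\le\frac{M_2s}{144},\qquad \|\Omega\|\le\frac{\sqrt{n_0s}}9,\qquad \|\hat\Sigma-\Sigma\|\le\frac s4,\qquad \bar s\le2s .
$$
In particular, $u^\top\Sigma u\ge s/2$. Hence
$$
\sum_{i\in S}u_i\lambda_ib_i=u^\top\Sigma u-\langle u^\top\Omega,f\rangle\ge\frac s2-\frac s9\ge\frac s3 .
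$$
By Cauchy–Schwarz, $\sum_{i\in S}\lambda_i^2b_i^2\ge s^2/9$.

Let $J=\{i\in S:b_i^2\ge8s/M_2\}$. The users outside $J$ contribute at most $8sw/M_2\le s^2/18$ to the last sum. Since $b_i^2\lesssim s$ for all $i$, we obtain
$$
\sum_{i\in J}\lambda_i^2\gtrsim s\gtrsim w .
$$
A user in $J$ stays in $S$ only if $\hat b_i^2<2s/M_2$, which forces $|\hat b_i-b_i|^2\ge2s/M_2$. By (A.13) and Chebyshev's inequality, the conditional expected number of such users is $\lesssim\xi$.

Let $w^+$ be the value of $w$ after the round. Since $\lambda_i^2\le1$, we have shown that, for a power $M_4\ge M_3$ of $\ell$,
$$
E(w^+\mid\mathcal G)\le(1-1/M_4)\,w+M_4\xi .
$$
The same inequality holds when $w<M_3\xi$, because $w^+\le w$. The exceptional events add at most $\xi$ to the unconditional expectation.

Initially $w\le D\le e^\ell$. After $L_3=\lceil M_4\ell\rceil$ rounds, $Ew\lesssim\xi$. This final $w$ is exactly the squared error of the users who receive the estimate zero. Adding (A.14) over the rounds and using (A.10) proves (A.9).

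**Part 6. Summing over groups.** The greedy group sizes are nonincreasing. When the first group of size at most $D$ is selected, no node has more than $D$ unassigned followers. Hence the groups of size at most $D$ contain at most $\nu(D)$ users in total. Also, $\phi(D')\le\sqrt2\,\phi(D)$ whenever $D/2<D'\le D$. Therefore
$$
\sum_G|G|\,\phi(|G|)\le\sqrt2\sum_{m=0}^{\lceil\log_2N_1\rceil}\nu(2^m)\phi(2^m)\lesssim N_1\mathcal R .
$$
Finally, $\phi_0\le8L\phi$ and $\eta^2\le8L/(np^2)$. Summing (A.9) proves the theorem. ∎

### A.5 Proof of Proposition 1

The function $\phi(D)$ is nonincreasing, and $D\phi(D)$ is nondecreasing.

(a) We have $\mathcal R\le\phi(1)\le2/(np^2)$. If $D$ is the largest number of followers, then $\nu(D)=N_1$ and $\phi(D)\ge1/(2np^2)$.

(b) Here $\nu(D)\le\min(D+1,N_1)$. Hence $\phi(N_1)\le\mathcal R\le2\phi(N_1)$.

(c) Let $D_k$ be the number of followers of the $k$th most popular user. The follower sets are disjoint, so for $1\le D\le N_1$,
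$$
\nu(D)=\sum_k\min(D,D_k)\asymp N_1(D/N_1)^{1-1/a}.
$$
Since $np^2\ge1$,
$$
\mathcal R\asymp\frac1{np}+\max_{1\le D\le N_1}\Big(\frac D{N_1}\Big)^{1-1/a}\min\Big\{\frac1{np^2},\frac1{p\sqrt{nD}}\Big\}.
$$
The expression being maximized increases up to $D=np^2$ and is proportional to $D^{1/2-1/a}$ afterwards. Its maximum is attained at $D\asymp np^2$ if $a\le2$, and at $D=N_1$ if $a\ge2$. ∎
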